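# CosNet with One Phase-Only Layer: Sharp Width Bounds for Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

CosNet passes $M$ complex spectral features through weight matrices whose entries have modulus one. A single such layer of width $N$ has $MN$ trainable phases, while the kernel it induces has only $M^2-M$ free real coefficients. This suggests that a width of order $M$ should be enough. We show that it is not. Consider one phase-only layer with its kernel normalized by $1/N$, and targets given by the same architecture at arbitrary width with $2M$ distinct frequencies. For $M\ge100$ and every $N$, the worst-case root-mean-square kernel error is $\Theta(\min\{N^{-1/2},M/N\})$, even when all phases and all $2M$ frequencies are optimized. Training therefore improves on the Monte Carlo rate by at most a constant factor, in the worst case, until the width reaches $M^2$. A free output gain weakens the lower bound by at most a factor $\sqrt{\ln M}$. If each neuron also has a trainable amplitude, the width needed to represent all targets exactly is $M^2-\Theta(M)$. Equivalently, this is the Carathéodory number of the complex cut polytope.

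## 1 Introduction

Spectral kernel networks represent a kernel by finitely many Fourier features and then train those features. CosNet [Xue et al., 2023] does this in the complex domain with two modules. The spectral kernel mapping generalization (SKMG) module produces $M$ complex features. The complex-valued spectral kernel embedding (CSKE) module multiplies them by phase-only matrices $\cos(A)+i\sin(A)$. Such a matrix has half the parameters of a general complex matrix of the same shape, and this saving is one of the stated advantages of the design.

Sampling enters CosNet twice. Its features come from a Monte Carlo approximation, and its covering numbers come from Maurey's lemma. Applied to a CSKE layer, the same sampling argument shows that $N$ neurons approximate the kernel of any wider layer with error $O(N^{-1/2})$.

However, the neurons of CosNet are trained, and each one moves continuously on an $M$-dimensional torus. A parameter count suggests that training should beat sampling as soon as $N$ is a large multiple of $M$. Lower bounds for fixed finite dictionaries do not exclude this, because small changes to many phases might cancel the sampling error.

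In this paper, we determine how far the sampling bound can be improved for one CSKE layer on $M$ spectral units. Our contributions are as follows:

- For $M\ge100$ and all $N$, we prove that the optimal worst-case error of the normalized kernel has order $\min\{N^{-1/2},M/N\}$. The approximating network may choose its own frequencies.
- We show that trainable neuron amplitudes do not improve the rate for $N\le10^{-5}M^2$, and that a free output gain improves it by at most $O(\sqrt{\ln M})$.
- We prove that, with amplitudes, the width needed for exact representation lies between $M^2-11M$ and $M^2-M+1$. Carathéodory's bound for the complex cut polytope is therefore sharp, including its leading constant.

## 2 Related Work

**Spectral kernel networks** Random Fourier features are due to Rahimi and Recht [2007]. Features with two frequencies were used for non-stationary kernels by Ton et al. [2018]. Xue et al. [2023] retained their imaginary parts, added phase-only layers, and gave upper bounds on covering numbers and generalization error. We study a question their analysis leaves open: the width that the phase constraint costs.

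**Sparse convex approximation** The rate $N^{-1/2}$ is Maurey's [Pisier, 1981]. Mirrokni et al. [2017] proved matching lower bounds for specially constructed finite sets. Smoothly parameterized dictionaries can admit faster rates [Siegel and Xu, 2024]. Our dictionary is smooth and is prescribed by the architecture. We find its rate uniformly in both the dimension and the width.

**Complex cut polytope** The coefficient matrices in our problem form the complex cut polytope. Carathéodory's theorem writes each of its points with at most $M^2-M+1$ extreme points; see Jarre et al. [2020]. The lower bounds we know of for this set are at most linear in $M$. The closest work is Girard et al. [2022], whose Schur channels give matrices of order $d^2+1$ and rank $d+1$ that need $2d$ terms, for prime powers $d$. Theorem 4 in the arXiv version of Sinjorgo et al. [2024] asserts that a matrix of rank $r$ needs only $r$ terms. This cannot hold as stated: it conflicts with those examples, and our Theorem 2 gives a $7\times7$ matrix that needs at least 16.

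**Techniques** Bounding a Carathéodory number through a nonnegative function with finitely many zeros is an established method; see di Dio and Kummer [2021, Theorem 2.4], who attribute it to di Dio and Schmüdgen. To our knowledge, the four-variable inequality in Lemma 4 is, up to symmetry, the order-four cut of Sinjorgo et al. [2024], and we do not claim it as new. We also use quadratic penalties for Boolean products [Rosenberg, 1975], the linearity test of Blum et al. [1993], and its Fourier analysis by Bellare et al. [1996].

## 3 Hard Kernels for a Phase-Only Layer

In this section, we first define the approximation problem. We then describe two constructions and state the bounds they give.

### 3.1 Preliminary

**Notations** We write $\mathbb T$ for the unit circle and $z^*$ for the conjugate transpose. The Frobenius, operator and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants.

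**Preliminary knowledge** For $x\in\mathbb R^d$, an SKMG module with $M$ units outputs
$$\Phi_j(x)=\frac{e^{i\omega_j^\top x}+e^{i\omega_j'^\top x}}{\sqrt{4M}},\qquad 1\le j\le M.$$
Let $W$ be a CSKE matrix with rows $z_1^\top,\dots,z_N^\top$, where $z_t\in\mathbb T^M$. For a probability vector $p$, consider the kernel
$$\sum_{t=1}^Np_t\,(W\Phi(x))_t\overline{(W\Phi(x'))_t}=\sum_{j,l}C_{jl}\Phi_j(x)\overline{\Phi_l(x')},\qquad C=\sum_tp_tz_tz_t^*.\tag{1}$$
We call it a *weighted* kernel of width $N$. It is *plain* if $p_t=1/N$ for all $t$. A plain kernel is the CosNet kernel with one CSKE layer, divided by $N$.

The closure of the plain coefficient matrices of all widths is the complex cut polytope
$$\mathcal C_M=\operatorname{conv}\{zz^*:z\in\mathbb T^M\}.$$
Fix any $2M$ distinct target frequencies. For $C\in\mathcal C_M$, let $K_C$ be the kernel in (1) with these frequencies. We use the root-mean-square norm
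$$\|K\|^2=\lim_{a\to\infty}(2a)^{-2d}\iint_{[-a,a]^{2d}}|K(x,x')|^2\,dx\,dx'.$$
Distinct exponentials are orthonormal in this norm, so
$$\|K_C-K_{C'}\|=\|C-C'\|_F/(2M).\tag{2}$$

The quantity of interest is
$$\mathcal E(M,N)=\sup_{C\in\mathcal C_M}\ \inf_{\widehat K}\ \|K_C-\widehat K\|.$$
Here $\widehat K$ ranges over plain kernels of width $N$ with $M$ SKMG units and *arbitrary* frequencies. Allowing weighted kernels defines $\mathcal E^{\rm w}(M,N)$. A *free gain* means that the infimum is also taken over all multiples $\lambda\widehat K$ with $\lambda\ge0$.

### 3.2 Overall construction

Both constructions choose the target $C$ so that the rows of any representation are confined to a finite set, up to a global phase.

The *code construction* makes this confinement stable. Every row can be decoded to a codeword, and a row that is far from all codewords costs more accuracy than it can recover. This gives the error rate. The *chain construction* makes the outer products of the finite set span almost all Hermitian matrices. This gives the leading constant of the exact width.

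### 3.3 The two constructions

**Code construction** Let $M\ge100$. Choose $m=2^k\ge2$ and $n=m^2$ with $25n\le M<100n$. Put $I=\{1,2,3,4\}\times\mathbb F_2^k$. We split the coordinates of $z$ into disjoint groups and name the average of each group:

| Average | Index | Group size |
|---|---|---|
| $h$ | none | $M-24n\ge n$ |
| $X_\alpha$ and $Y_\alpha$ | $\alpha\in I$ | $m$ each |
| $Z_{\alpha\beta}$ | $(\alpha,\beta)\in I^2$ | $1$ |

For $u=(u_1,\dots,u_4)\in(\mathbb F_2^k)^4$, the codeword $z^u\in\mathbb T^M$ is constant on each group, with values
$$h=1,\quad X_{(r,a)}=(-1)^{a\cdot u_r},\quad Y_\alpha=\frac{1+iX_\alpha}{\sqrt2},\quad Z_{\alpha\beta}=\operatorname{sign}(1+X_\alpha+X_\beta).$$
Define the linear forms
$$S_{\alpha\beta}=h+X_\alpha+X_\beta,\qquad L_{\alpha\beta}=S_{\alpha\beta}-2Z_{\alpha\beta}.$$
On codewords, $L_{\alpha\beta}=X_\alpha X_\beta$. Hence the following three families of tests vanish on codewords:
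$$\begin{aligned}
e_\alpha&=(1-|h|^2)+(1-|X_\alpha|^2)+(1-|Y_\alpha|^2)+|\sqrt2Y_\alpha-h-iX_\alpha|^2,\\
f_{\alpha\beta}&=\tfrac14(3+|S_{\alpha\beta}|^2)-\Re(\overline{Z_{\alpha\beta}}S_{\alpha\beta}),\\
\ell_{rab}&=1-\Re\big(L_{(r,a),(r,b)}\overline{X_{(r,a+b)}}\big).
\end{aligned}\tag{3}$$
They test signs, products and linearity, respectively. Each is affine in $zz^*$, so the coefficient matrix determines its average over the rows of a layer.

**Chain construction** For $y\in\mathbb T^4$, write $y_j\overline{y_0}=e^{i\theta_j}$ for $j=1,2,3$. With indices modulo 3, define
$$\psi(y)=3-\sum_{j=1}^3\cos\theta_j-\sum_{j=1}^3\sin(\theta_{j+2}-\theta_{j+1}).$$
For $M=3b+1$, we join $b$ overlapping copies:
$$\Psi(z_0,\dots,z_{3b})=\sum_{t=1}^b\psi(z_{3t-3},z_{3t-2},z_{3t-1},z_{3t}).\tag{4}$$
This function is also affine in $zz^*$. We will show that it is nonnegative and has exactly $4^b$ zeros up to a global phase.

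### 3.4 Analysis of the width

**Theoretical results** The first result gives the optimal error at every width.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following statements hold for $M\ge100$, $N\ge1$ and any $2M$ distinct target frequencies. Put $\rho=\min\{N^{-1/2},M/N\}$.*

1. *$c\rho\le\mathcal E(M,N)\le\rho/2$.*
2. *If $N\le10^{-5}M^2$, then $cN^{-1/2}\le\mathcal E^{\rm w}(M,N)\le N^{-1/2}/2$.*
3. *With a free gain, both lower bounds hold with $c/\sqrt{\ln M}$ in place of $c$.*

*Proof.* See Section A of the supplementary material. □

Plain coefficient matrices are dense in $\mathcal C_M$, so the hard targets can themselves be taken to be CosNets of finite width. The second result concerns zero error.

**Theorem 2.** *Let $M\ge4$ and fix $2M$ distinct target frequencies. Let $N^*(M)$ be the least $N$ such that every $K_C$ equals a weighted kernel of width $N$ with $M$ SKMG units, with or without a free gain. Then $N^*(M)$ is the Carathéodory number of $\mathcal C_M$, and*
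$$M^2-11M\le N^*(M)\le M^2-M+1.$$
*If $M\equiv1\pmod3$, then $N^*(M)\ge M^2-7M+16$.*

*Proof.* See Section B of the supplementary material. □

**Parameters** By Theorem 1, the width a plain layer needs to guarantee error $\varepsilon\le1$ is $\Theta(\min\{\varepsilon^{-2},M/\varepsilon\})$. At $\varepsilon=1/M$, this means $\Theta(M^3)$ trainable phases.

## 4 Comparisons

Two elementary observations locate the source of this cost.

**Removing the phase constraint** Every $C\in\mathcal C_M$ is positive semidefinite, so $C=B^\top\overline B$ for some $B\in\mathbb C^{M\times M}$. The unconstrained layer $B$ realizes $K_C$ exactly with $2M^2$ real parameters. At accuracy $1/M$, one plain phase-only layer therefore needs a factor of order $M$ more parameters in the worst case, although the targets come from phase-only layers.

**Adding a second layer** The columns of $B$ have unit norm. Let $F$ be the $M\times M$ Fourier matrix with entries of modulus one. The entries of $M^{-1/2}F^*B$ lie in the unit disc, so this matrix equals $(U+U')/2$ for phase-only $U,U'$. This splitting is standard in beamforming [Zhang et al., 2005]. Then
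$$\begin{bmatrix}F&F\end{bmatrix}\begin{bmatrix}U\\U'\end{bmatrix}=2\sqrt M\,B.$$
Two CSKE layers with $4M^2$ phases and a gain thus realize every $K_C$. By Theorem 2, one layer needs $(1-o(1))M^3$ phases to do so, even with amplitudes and a gain.

## 5 Conclusion

For one normalized phase-only layer on $M\ge100$ spectral units, the Monte Carlo rate is optimal in the worst case up to width $M^2$. Beyond that width, the optimal rate is $M/N$. With amplitudes, exact representation requires width $M^2-\Theta(M)$. Halving the parameters of each weight can therefore increase the number of parameters needed for the kernel.

**Limitation** The results concern worst-case kernel approximation, not prediction error on a given task. They assume one CSKE layer and the same number of SKMG units in the target and the approximant. Section 4 shows that the exact and free-gain lower bounds fail with two layers. With a free gain, a factor $\sqrt{\ln M}$ remains between our bounds.

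# Supplementary Materials

## A Proof of Theorem 1

**Foundation setting** We use two published inequalities.

- *Urysohn's inequality* [Pisier, 1989, Chapter 1]. For a convex body $\mathcal K\subset\mathbb R^j$, let $w(\mathcal K)=\mathbb E\sup_{y\in\mathcal K}\langle g,y\rangle$ with $g$ standard Gaussian. Then $\operatorname{vol}(\mathcal K)^{1/j}\lesssim w(\mathcal K)/j$. By Jensen's inequality, coordinate projections do not increase $w$.
- *Gaussian matrix series* [Tropp, 2015, Theorem 4.1.1]. For real $n\times n$ matrices $E_i$ and independent standard Gaussians $\gamma_i$, we have $\mathbb E\|\sum_i\gamma_iE_i\|_{\rm op}\le\sqrt{2v\ln(2n)}$. Here $v=\max\{\|\sum_iE_iE_i^\top\|_{\rm op},\|\sum_iE_i^\top E_i\|_{\rm op}\}$.

For the code construction, let $V=\mathbb F_2^{2k}$, so that $|V|=n$. We identify $u$ with $((u_1,u_2),(u_3,u_4))\in V\times V$. Let $H=((-1)^{j\cdot v})_{j,v\in V}$, with columns $\chi_v$. Then $H$ is symmetric and $H/\sqrt n$ is orthogonal. For $g\in\mathbb R^{V\times V}$, put
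$$\Gamma(g)=\|Hg\|_{\max}+\|gH\|_{\max}+\|g\|_{\rm op}.$$

We first remove the freedom to change frequencies.

**Lemma 1.** *Let $C\in\mathcal C_M$. Let $\widehat K$ be a kernel (1) with $M$ SKMG units, arbitrary frequencies and weights $p_t$, and put $\varepsilon=\|K_C-\lambda\widehat K\|$. Suppose that either $\varepsilon=0$, or $\varepsilon<(32M)^{-1/2}$ and $|C_{jl}|\ge1/2$ for all $j,l$. Then there are $z_t\in\mathbb T^M$ with*
$$\Big\|\lambda\sum_tp_tz_tz_t^*-C\Big\|_F\le4M\varepsilon.$$

*Proof.* Suppose a target frequency is absent from $\widehat K$. Then its whole row of Fourier coefficients in $K_C$ is unmatched. The diagonal coefficient is nonzero, so $\varepsilon>0$. Under the second hypothesis, the row has $2M$ coefficients of modulus at least $1/(8M)$, so $\varepsilon^2\ge1/(32M)$. Both cases are contradictions.

Thus the $2M$ target frequencies occupy the $2M$ frequency positions of $\widehat K$, once each. Let $z_{tj}\in\mathbb T$ be the weight that neuron $t$ gives to the unit containing $\omega_j$. The coefficient of $e^{i\omega_j^\top x-i\omega_l^\top x'}$ in $\lambda\widehat K-K_C$ is $(\lambda\sum_tp_tz_{tj}\overline{z_{tl}}-C_{jl})/(4M)$. Summing the squared moduli proves the claim. □

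The next lemma is the main step.

**Lemma 2 (decoding).** *In the code construction, there are a map $\pi:\mathbb T^M\to V\times V$, a function $q(z)=q_0+z^*Qz$ with $Q$ Hermitian, and a Hermitian matrix $B_g$ for each $g\in\mathbb R^{V\times V}$, such that:*

1. *$|q_0|\lesssim1$, $\|Q\|_F\lesssim n^{-3/4}$ and $\|B_g\|_F\lesssim\|g\|_F/n$.*
2. *$q(z^u)=0$ and $(z^u)^*B_gz^u=g_u$ for every codeword $z^u$.*
3. *$q(z)\ge0$ and $|z^*B_gz-g_{\pi(z)}|\lesssim\Gamma(g)q(z)$ for every $z\in\mathbb T^M$.*

*Proof.* The tests (3) and all Hermitian forms are invariant under a global phase. We may therefore rotate $z$ so that $h\ge0$. All group averages lie in the unit disc.

For $P\in\mathbb C$ and $s\in\mathbb R$, define
$$D(P,s)=|\Re P-s|+(\Im P)^2.$$
This satisfies $D(P+P',s+s')\le2D(P,s)+2D(P',s')$. If $|P|\le1$ and $s=\pm1$, then $(\Im P)^2\le2(1-s\Re P)$, so $D(P,s)\le3(1-s\Re P)$.

*Step 1: signs.* Let $\sigma_\alpha\in\{\pm1\}$ be a sign of $\Re X_\alpha$. We claim that
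$$D(h,1)+D(X_\alpha,\sigma_\alpha)\lesssim e_\alpha.\tag{5}$$
Drop the index. All four terms of $e$ are nonnegative, and the claim is trivial if $e>1/2$. So assume $e\le1/2$, which gives $2h\ge1$. The definition of $e$ yields
$$\big||h+iX|^2-2|Y|^2\big|\le4\sqrt e,\qquad\big|h^2+|X|^2-2|Y|^2\big|\le2e.$$
Since $|h+iX|^2=h^2+|X|^2-2h\Im X$, we get $|\Im X|\le6\sqrt e$. Therefore
$$1-|\Re X|\le1-|X|^2+(\Im X)^2\le37e.$$
Together with $1-h\le e$, this proves (5).

*Step 2: products.* Fix $\alpha,\beta$ and write $S,Z$ for $S_{\alpha\beta},Z_{\alpha\beta}$. Put
$$s=1+\sigma_\alpha+\sigma_\beta\in\{-1,1,3\},\quad\tau=\operatorname{sign}s,\quad\delta=D(S,s),\quad\zeta=1-\tau\Re Z.$$
By (5), $\delta\lesssim e_\alpha+e_\beta$. Using $|s|\ge1$ and $(\Im Z)^2\le2\zeta$, we have
$$\Re(\overline ZS)\le|s|(1-\zeta)+\delta+\sqrt{2\zeta\delta}\le|s|-\zeta/2+2\delta.$$
Also $|S|^2\ge s^2-6\delta$ and $(3+s^2)/4=|s|$. It follows that $f_{\alpha\beta}\ge\zeta/2-7\delta/2$. For a large enough absolute constant $c_1$,
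$$f'_{\alpha\beta}:=f_{\alpha\beta}+c_1(e_\alpha+e_\beta)\ge(\zeta+\delta)/2\ge0.$$
Since $s-2\tau=\sigma_\alpha\sigma_\beta$, we conclude that
$$D(L_{\alpha\beta},\sigma_\alpha\sigma_\beta)\lesssim f'_{\alpha\beta}.\tag{6}$$

*Step 3: linearity.* If $|X|\le1$ and $\sigma,\sigma'$ are signs, then
$$|\Re(L\overline X)-\sigma\sigma'|\le D(L,\sigma)+D(X,\sigma').$$
By (5) and (6), there is an absolute constant $c_2$ such that
$$\ell'_{rab}:=\ell_{rab}+c_2\big(f'_{(r,a),(r,b)}+e_{(r,a+b)}\big)\ge1-\sigma_{(r,a)}\sigma_{(r,b)}\sigma_{(r,a+b)}\ge0.$$
Using uniform averages over the indices, define
$$q=\mathbb E_\alpha e_\alpha+\mathbb E_{\alpha,\beta}f'_{\alpha\beta}+\mathbb E_{r,a,b}\ell'_{rab}.$$
This function is nonnegative and vanishes on codewords.

Let $\widehat\sigma_r(v)=\mathbb E_a\sigma_{(r,a)}(-1)^{a\cdot v}$ for $v\in\mathbb F_2^k$. Choose $u_r$ to maximize $\widehat\sigma_r$, and set $\pi(z)=(u_1,\dots,u_4)$. Fourier expansion and Parseval's identity give
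$$\mathbb E_{a,b}\,\sigma_{(r,a)}\sigma_{(r,b)}\sigma_{(r,a+b)}=\sum_v\widehat\sigma_r(v)^3\le\widehat\sigma_r(u_r).$$
Consequently,
$$\mathbb E_a\big|\sigma_{(r,a)}-(-1)^{a\cdot u_r}\big|=1-\widehat\sigma_r(u_r)\le4q(z).\tag{7}$$

*Step 4: the size of $Q$.* Expand $q$ in the group averages. Its constant term is bounded. Consider a monomial with coefficient $a$ whose two groups have sizes $n_1,n_2$. It occupies its own block of $Q$ and contributes $|a|^2/(n_1n_2)$ to $\|Q\|_F^2$. Up to conjugation, the monomials that occur are:

| Monomial | Number | Coefficient | $n_1n_2$ at least | Total contribution |
|---|---|---|---|---|
| $h\overline h$ | $1$ | $O(1)$ | $m^4$ | $O(m^{-4})$ |
| $h\overline{X_\alpha},\ h\overline{Y_\alpha}$ | $O(m)$ | $O(m^{-1})$ | $m^3$ | $O(m^{-4})$ |
| $X_\alpha\overline{X_\alpha},\ X_\alpha\overline{Y_\alpha},\ Y_\alpha\overline{Y_\alpha}$ | $O(m)$ | $O(m^{-1})$ | $m^2$ | $O(m^{-3})$ |
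| $X_\alpha\overline{X_\beta},\ \alpha\ne\beta$ | $O(m^2)$ | $O(m^{-2})$ | $m^2$ | $O(m^{-4})$ |
| $Z_{\alpha\beta}\overline h,\ Z_{\alpha\beta}\overline{X_\gamma}$ | $O(m^2)$ | $O(m^{-2})$ | $m$ | $O(m^{-3})$ |

In the last row, each $Z_{\alpha\beta}$ occurs with at most three of the $X_\gamma$. Thus $\|Q\|_F\lesssim m^{-3/2}=n^{-3/4}$.

*Step 5: the matrices $B_g$.* Define $P,P'\in\mathbb C^V$ by
$$P_{(a,b)}=L_{(1,a),(2,b)},\qquad P'_{(a,b)}=L_{(3,a),(4,b)}.$$
These are linear in $z$. For every $z\in\mathbb C^M$, the group sizes give
$$\|P\|_2\le\sqrt n\,|h|+\sqrt m\,\|X_{(1,\cdot)}\|_2+\sqrt m\,\|X_{(2,\cdot)}\|_2+2\|z\|_2\le5\|z\|_2,$$
and the same holds for $P'$. Put $R=HgH/n$, and define the Hermitian matrix $B_g$ by
$$z^*B_gz=n^{-1}\Re\big(P^\top R\,\overline{P'}\big).$$
The matrices $R$ and $g$ have the same singular values, so $\|B_g\|_F\le25\|g\|_F/n$. On the codeword indexed by $(v,v')$, we have $P=\chi_v$ and $P'=\chi_{v'}$. Since $\chi_v^\top R\chi_{v'}=ng_{vv'}$, statements 1 and 2 follow.

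For general $z\in\mathbb T^M$, let $\pi(z)=(v,v')$. Write $P=\chi_v+y+iw$ and $P'=\chi_{v'}+y'+iw'$ with real vectors $y,y',w,w'$. By (6) and (7),
$$\|y\|_1+\|y'\|_1+\|w\|_2^2+\|w'\|_2^2\lesssim nq(z).$$
The entries of $y,y'$ have modulus at most 6, so also $\|y\|_2^2+\|y'\|_2^2\lesssim nq(z)$. Now
$$n\,(z^*B_gz-g_{vv'})=y^\top R\chi_{v'}+\chi_v^\top Ry'+y^\top Ry'+w^\top Rw'.$$
Here $R\chi_{v'}$ is a column of $Hg$, and $\chi_v^\top R$ is a row of $gH$. We bound the first two terms by Hölder's inequality and the last two by $\|R\|_{\rm op}=\|g\|_{\rm op}$. Each is $O(n\Gamma(g)q(z))$, which proves statement 3. □

We now choose a mixture of codewords that no decoded layer can match.

**Lemma 3.** *Let $M\ge100$ and $N>M/2$. Put $\Lambda=1$ if only $\lambda=1$ is allowed, and $\Lambda=\sqrt{\ln M}$ if every $\lambda\ge0$ is allowed. There is $C\in\mathcal C_M$, with all $|C_{jl}|\ge1/2$, for which the following bounds hold for all allowed $\lambda$ and all $z_1,\dots,z_N\in\mathbb T^M$. Write $\eta=\|\lambda\sum_tp_tz_tz_t^*-C\|_F$.*

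1. *If $N\le n(n-1)/2$, then $\eta\gtrsim M/(\Lambda\sqrt N)$ for every probability vector $p$.*
2. *If $N>n(n-1)/2$, then $\eta\gtrsim M^2/(\Lambda N)$ when $p_t=1/N$ for all $t$.*

*Proof.* Let $U\subset V\setminus\{0\}$ have size $\Delta\ge1$, to be chosen later. Put $T=\{(v,v'):v+v'\in U\}$ and $\nu=|T|=n\Delta$. Every row and column of $V\times V$ contains $\Delta$ points of $T$.

Given $\mu_T\in[0,1/(4\nu)]^T$, extend it to a probability vector $\mu$ by placing the remaining mass at $(0,0)$. Set
$$C=\sum_u\mu_uz^u(z^u)^*.$$
One codeword has mass at least $3/4$, so $|C_{jl}|\ge1/2$.

*Decoding an approximant.* Put $\widehat C=\sum_tp_tz_tz_t^*$, and let $\widehat\mu$ be the distribution of $\pi(z_t)$ when $t$ has distribution $p$. Assume $\eta\le\sqrt M/2$. The diagonal entries give $|\lambda-1|\le\eta/\sqrt M$, so $\lambda\ge1/2$.

Let $\kappa=n^{-3/4}$ when the gain is fixed, and $\kappa=n^{-1/2}$ when it is free. Since $q$ vanishes on codewords,
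$$\lambda\sum_tp_tq(z_t)=(\lambda-1)q_0+\operatorname{tr}Q(\lambda\widehat C-C)\lesssim\kappa\eta.$$
Define the norm $G(g)=\|g\|_F/n+\kappa\Gamma(g)$. Lemma 2 gives
$$|\langle g,\lambda\widehat\mu-\mu\rangle|\lesssim|\operatorname{tr}B_g(\lambda\widehat C-C)|+\Gamma(g)\,\lambda\sum_tp_tq(z_t)\lesssim\eta\,G(g).$$
If $g$ is supported on $T$, then $|\langle g,\mu\rangle|\le\|g\|_F/\sqrt n$. Hence $|(\lambda-1)\langle g,\mu\rangle|\le\eta\|g\|_F/n$. Combining the two estimates and dividing by $\lambda$, we get
$$\widehat\mu_T-\mu_T\in c_3\eta\,\mathcal L,\qquad\mathcal L=\{y\in\mathbb R^T:\langle g,y\rangle\le G(g)\text{ for all }g\in\mathbb R^T\},\tag{8}$$
where $c_3$ is absolute. The symmetric convex body $\mathcal L$ depends on neither $\mu$ nor the approximant.

*The volume of $\mathcal L$.* Let $g$ be standard Gaussian on $T$ and zero elsewhere. Then $\mathbb E\|g\|_F\le\sqrt\nu$. Each entry of $Hg$ and $gH$ is a centered Gaussian of variance $\Delta$, so their largest entries have expected modulus $O(\sqrt{\Delta\ln n})$. The matrix series bound gives the same estimate for $\mathbb E\|g\|_{\rm op}$. Therefore
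$$w(\mathcal L)\le\mathbb E\,G(g)\lesssim\frac{\sqrt\nu}{n}\big(1+\kappa\sqrt{n\ln n}\big)\lesssim\frac{\Lambda\sqrt\nu}{n}.$$
For $J\subseteq T$ with $|J|\ge\nu/2$, let $\mathcal L_J$ be the projection of $\mathcal L$ onto the coordinates in $J$. Urysohn's inequality yields
$$\operatorname{vol}(\mathcal L_J)^{1/|J|}\lesssim\frac{\Lambda}{n\sqrt\nu}.\tag{9}$$

*Case 1.* Choose $\Delta=\lceil2N/n\rceil\le n-1$, so that $2N\le\nu\le3N$. Put $\eta_0=c_4n/(\Lambda\sqrt N)$ for a small absolute constant $c_4$. Then $\eta_0\le\sqrt M/2$.

Suppose that $C$ has an approximant with $\eta\le\eta_0$. The vector $\widehat\mu$ has at most $N$ nonzero entries, so it vanishes on some $J\subseteq T$ with $|J|\ge\nu/2$. By (8), $\mu_J\in c_3\eta_0\mathcal L_J$.

Now draw $\mu_T$ uniformly from $[0,1/(4\nu)]^T$. By (9), for each fixed $J$ and small enough $c_4$, this event has probability at most
$$(4\nu)^{|J|}\operatorname{vol}(c_3\eta_0\mathcal L_J)\le9^{-|J|}\le3^{-\nu}.$$
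There are at most $2^\nu$ sets $J$. So some $\mu_T$ has no approximant with $\eta\le\eta_0$.

*Case 2.* Choose $\Delta=n-1$, so that $\nu=n(n-1)<2N$. Restrict $\mu_T$ to the cube $[0,1/(8N)]^T$, which lies in $[0,1/(4\nu)]^T$. Put $\eta_0=c_4n^2/(\Lambda N)$. Again $\eta_0\le\sqrt M/2$ for small $c_4$.

Equal weights give $\widehat\mu_T\in N^{-1}\mathbb Z^T$. Pass to the torus $\mathbb R^T/N^{-1}\mathbb Z^T$. The cube embeds in this torus with volume $(8N)^{-\nu}$. By (8), every $\mu_T$ that has an approximant with $\eta\le\eta_0$ lies in the image of $c_3\eta_0\mathcal L$. By (9), for small enough $c_4$, this image has volume at most
$$\operatorname{vol}(c_3\eta_0\mathcal L)\le(16N)^{-\nu}.$$
So some $\mu_T$ has no such approximant.

Since $n>M/100$, both stated bounds follow. □

**Proof of Theorem 1.**

*Upper bounds.* We combine Carathéodory's theorem with Maurey's sampling argument. Write $C=\sum_tp_tz_tz_t^*$ with at most $M^2$ terms, and keep $\lfloor Np_t\rfloor$ copies of each $z_t$. This leaves $r\le\min\{N,M^2\}$ rows to choose. If $r>0$, draw them independently with probabilities $(Np_t-\lfloor Np_t\rfloor)/r$.

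The resulting plain matrix $\widehat C$ has mean $C$. Since $\|zz^*\|_F=M$, it satisfies $\mathbb E\|\widehat C-C\|_F^2\le rM^2/N^2$. By (2), some outcome has kernel error at most $\sqrt r/(2N)\le\rho/2$.

*Lower bounds for $N\le M/2$.* Partition the coordinates into $2N$ groups, each of size at least $M/(4N)$. Let $C$ be block diagonal with an all-ones block on each group. Giving each group an independent random sign shows that $C\in\mathcal C_M$.

The matrix of Fourier coefficients of $K_C$ has $2N$ eigenvalues that are at least $1/(8N)$. The corresponding matrix of any approximant has rank at most $N$, whatever its frequencies, weights and gain. Index both matrices by the union of their frequencies. The Eckart–Young theorem then gives error at least $1/(8\sqrt N)$.

*Lower bounds for $N>M/2$.* Take $C$ from Lemma 3, and let $\varepsilon$ be the kernel error of an approximant. If $\varepsilon\ge(32M)^{-1/2}$, then $\varepsilon>1/(8\sqrt N)$ and we are done. Otherwise, Lemma 1 supplies a matrix approximant with the same weights and gain, and with $\eta\le4M\varepsilon$.

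For plain kernels, both cases of Lemma 3 now give $\varepsilon\gtrsim\rho/\Lambda$. For weighted kernels, the assumption $N\le10^{-5}M^2$ implies $N<n^2/10\le n(n-1)/2$. The first case then gives $\varepsilon\gtrsim1/(\Lambda\sqrt N)$. □

## B Proof of Theorem 2

**Lemma 4.** *The function $\psi$ is nonnegative. It vanishes exactly when $(e^{i\theta_1},e^{i\theta_2},e^{i\theta_3})$ belongs to*
$$\Sigma=\{(1,1,1),\ (1,i,-i),\ (-i,1,i),\ (i,-i,1)\}.$$
*The constant $\xi_0=1$ and the coordinate functions $\xi_1,\xi_2,\xi_3$ form a basis of $\mathbb C^\Sigma$.*

*Proof.* The sum $\sum_j\cos\theta_j\sin(\theta_{j+2}-\theta_{j+1})$ is the expansion of a determinant with two equal rows, so it is zero. Hence
$$\psi=\sum_{j=1}^3(1-\cos\theta_j)\big(1-\sin(\theta_{j+2}-\theta_{j+1})\big)\ge0.$$
Equality means that, for each $j$, either $e^{i\theta_j}=1$ or $e^{i\theta_{j+2}}=ie^{i\theta_{j+1}}$.

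If no coordinate equals 1, these conditions give $i^3=1$. If exactly two equal 1, they give $i=1$. Both are impossible. If exactly one coordinate equals 1, the conditions determine the other two and give the last three points of $\Sigma$. The remaining case is $(1,1,1)$.

Finally, take the $4\times4$ matrix of values of $\xi_0,\dots,\xi_3$ and subtract its first row from the others. Its determinant is that of the circulant matrix with first row $(0,i-1,-i-1)$. This equals $(i-1)^3+(-i-1)^3=4\ne0$. □

**Proof of Theorem 2.** By Lemma 1 with $\varepsilon=0$, an exact representation of $K_C$ gives $C=\lambda\sum_tp_tz_tz_t^*$. The diagonal forces $\lambda=1$. Conversely, every such decomposition represents $K_C$. So $N^*(M)$ is the Carathéodory number of $\mathcal C_M$. Hermitian matrices with unit diagonal form an affine space of dimension $M^2-M$, which gives the upper bound.

*The zeros of the chain.* Let $M=3b+1$ with $b\ge1$. By Lemma 4, the function $\Psi$ in (4) is nonnegative. Its zeros with $z_0=1$ are indexed by $s\in\Sigma^b$:
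$$z_{3(t-1)+a}(s)=\xi_3(s_1)\cdots\xi_3(s_{t-1})\,\xi_a(s_t),\qquad0\le a\le3.$$

*The dimension of their span.* Let $\mathcal U$ be the complex span of the functions $s\mapsto z_j(s)\overline{z_l(s)}$. This space is closed under conjugation. It contains each $\xi_a(s_t)$, and therefore every function of a single $s_t$.

For $t<t'$, put $\gamma_{tt'}=\prod_{t<j<t'}\xi_3(s_j)$. Then
$$z_{3(t'-1)+a'}\,\overline{z_{3(t-1)+a}}=(\xi_3\overline{\xi_a})(s_t)\ \gamma_{tt'}\ \xi_{a'}(s_{t'}).$$
Both $(\xi_3\overline{\xi_a})_a$ and $(\xi_{a'})_{a'}$ are bases of $\mathbb C^\Sigma$. Thus, for all $\varphi,\varphi'\in\mathbb C^\Sigma$, the space $\mathcal U$ contains
$$\varphi(s_t)\,\gamma_{tt'}\,\varphi'(s_{t'})\qquad\text{and}\qquad\varphi(s_t)\,\overline{\gamma_{tt'}}\,\varphi'(s_{t'}).$$

Let $\mathcal U_{tt'}$ be the span of these functions when $\varphi,\varphi'$ have mean zero on $\Sigma$. Its dimension is 9 if $t'=t+1$. If $t'\ge t+2$, then $\gamma_{tt'}$ takes both values $1$ and $i$, so it is linearly independent of its conjugate. The dimension is then 18. Let $\mathcal U_{tt}$ be the three-dimensional space of mean-zero functions of $s_t$.

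Under the uniform measure on $\Sigma^b$, all these spaces are orthogonal to the constants and to each other. Indeed, of two distinct intervals $[t,t']$, one has an endpoint outside the other. Averaging over the variable at that endpoint makes the inner product zero. Hence
$$\dim\mathcal U\ge N_0:=1+3b+9(b-1)+18\binom{b-1}{2}=9b^2-15b+10=M^2-7M+16.$$

*A matrix that needs $N_0$ terms.* By equality of row and column rank, the finitely many matrices $z(s)z(s)^*$ include $N_0$ linearly independent ones. Their convex hull therefore has dimension at least $N_0-1$. It cannot be covered by the finitely many convex hulls of at most $N_0-1$ of them. Choose a point $C$ of the hull outside all these smaller hulls.

Suppose $C=\sum_tp_tz_tz_t^*$ with $p_t>0$ and $z_t\in\mathbb T^M$. Since $\Psi$ is affine in $zz^*$, we have $\sum_tp_t\Psi(z_t)=0$. Nonnegativity forces every $z_t$ to be a zero of $\Psi$. Each $z_tz_t^*$ is then one of the matrices $z(s)z(s)^*$, so the decomposition has at least $N_0$ terms.

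*General $M$.* Choose $M'\equiv1\pmod3$ with $\max\{4,M-2\}\le M'\le M$. Every matrix in $\mathcal C_{M'}$ is a principal submatrix of one in $\mathcal C_M$, and decompositions restrict to principal submatrices. Therefore
$$N^*(M)\ge N^*(M')\ge(M-2)^2-7M+16\ge M^2-11M.\qquad\square$$
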